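# One Lean Transformer Layer Can Provably Out-Cluster a Lloyd's Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single transformer layer trained on $k$-means tasks clusters better than the Lloyd's iteration it was designed to express, provided that its centers carry labels. We ask how large this advantage can be, for well-separated high-dimensional mixtures with many clusters. First, we show that no weights beat Lloyd's iteration without labels, while the attention-only layer with $\lceil\log_2 k\rceil$ label coordinates can more than halve its loss. Next, we find the exact optimum among layers that, like Lloyd's iteration, score each point separately and then average. It is $\kappa=0.2180\ldots$ times Lloyd's loss, where $\kappa=-(1-q)\ln(1-q)$ and $\mathrm{Li}_2(q)-\ln q=\pi^2/6$. No embedding size or temperature does better, and binary labels with a feedforward block attain it. Finally, we show that a layer can drive the relative loss to zero, but only if its points attend to one another.

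## 1 Trained Layers Can Outperform the Algorithm They Express

Given points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, the $k$-means problem asks for centers $\mathbf c_1,\dots,\mathbf c_k$ that minimize
$$\mathcal L=\sum_{i=1}^n\min_{j\in[k]}\|\mathbf x_i-\mathbf c_j\|^2 .$$
A Lloyd's iteration assigns each point to its nearest center and moves each center to the mean of its points. Clarkson et al. [1] express this iteration with a layer of four attention heads and one-hot center labels (OH). Park et al. [2] do so with binary labels (BN), which need only $\lceil\log_2k\rceil$ extra coordinates.

Park et al. also train one layer to minimize the loss after a single step, and compare it with one Lloyd's iteration. The trained layer beats Lloyd's, OH and BN reach similar losses, and a layer with no labels (NA) does not match Lloyd's. Their theory concerns the convergence and generalization of this training. We study the value it is trying to reach: *how much better than a Lloyd's iteration can one layer be, and does the lean embedding give up any of that advantage?*

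**Contributions.** We bound the best loss relative to Lloyd's on noiseless mixtures, as $d\to\infty$ and then $k\to\infty$.

| Class of layers | Best relative loss | Result |
|---|---|---|
| NA, any weights | at least $1$ | Proposition 2.1 |
| BN or OH, attention only | at most $e^{2-e}<0.488$ | Theorem 2.1 |
| BN or OH, reweighting, with feedforward | exactly $\kappa=0.2180\ldots$ | Theorem 3.1 |
| Any labels, no attention between points | at least $e^{-e\pi^2/6}>0.011$ | Theorem 4.1 |
| BN or OH, attention between points, with feedforward | $0$ | Theorem 4.1 |

The third row is the main result. Its lower bound holds for arbitrary score functions, so it also identifies the best update of Lloyd's form, whether or not a transformer computes it.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $m=\lceil\log_2k\rceil$. For a set $I$ of coordinates, $\mathbf x[I]$ is the restriction of $\mathbf x$ to $I$. The number of ones in a binary vector is $|\mathbf b|$. The dilogarithm is $\mathrm{Li}_2(x)=\sum_{i\ge1}x^i/i^2$.

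## 2 Expressing a Better Clustering Step with a Lean Transformer

We use an idealization of the tasks in [2], with no noise and no rescaling.

**Definition 2.1 (Tasks).** The means $\boldsymbol\mu_1,\dots,\boldsymbol\mu_k$ are independent and uniform on $[0,1]^d$. The data $\mathbf X$ consist of $n/k$ copies of each mean. The initial centers $\mathbf C$ are $k$ independent uniformly random data points.

The optimal loss is zero, so any loss comes from failing to give each cluster its own center. A cluster is *covered* if an initial center lies on it. The centers on a covered cluster form its *group*. The one with the smallest index is the *first*, and the others are *spare*. If $r$ clusters are covered, there are $u=k-r$ uncovered clusters and exactly $u$ spare centers.

**Definition 2.2 (Layer [1, 2]).** Point $i$ is embedded as $(\mathbf x_i,\mathbf 0)$ and center $j$ as $(\mathbf c_j,\mathbf b_j)$. The label $\mathbf b_j$ is one-hot (OH), the binary expansion of $j-1$ (BN), or absent (NA). In head $h$, a query token $\mathbf z$ averages the values $\mathbf V_h\mathbf z'$ with weights proportional to
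$$\exp\big(-\gamma\|\mathbf Q_h\mathbf z-\mathbf K_h\mathbf z'\|^2/\sqrt{d_{\rm emb}}\big),\qquad 0<\gamma<\infty,$$
where $d_{\rm emb}$ is the token dimension. Writing $\mathcal A_h(\text{queries},\text{keys})$ for this operation, the layer computes
$$\bar{\mathbf X}'=\bar{\mathbf X}+\mathcal A_1(\bar{\mathbf X},\bar{\mathbf C})+\mathcal A_2(\bar{\mathbf X},\bar{\mathbf X}),\qquad
\bar{\mathbf C}'=\bar{\mathbf C}+\mathcal A_3(\bar{\mathbf C},\bar{\mathbf X}')+\mathcal A_4(\bar{\mathbf C},\bar{\mathbf C}).$$
The new centers $\mathbf c_j'$ are the first $d$ rows of $\bar{\mathbf C}'$. A layer *with feedforward* replaces each column $\mathbf z$ of $\bar{\mathbf X}'$ by $\mathbf z+f(\mathbf z)$ before the center update, where $f$ is a ReLU network with one hidden layer.

**Definition 2.3 (Relative loss).** For a class of layers, let $\rho_{k,d}$ be the infimum of $\mathbb E\mathcal L$ over the class, divided by $\mathbb E\mathcal L$ after one Lloyd's iteration. We write $\rho\le a$ if $\limsup_k\limsup_d\rho_{k,d}\le a$, and $\rho\ge a$ if $\liminf_k\liminf_d\rho_{k,d}\ge a$.

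Lloyd's iteration may break ties in any way, and a center that receives no points stays in place. We normalize the loss as $\ell=12k\mathcal L/(nd)$, so that a cluster served from the middle of the cube costs about $1$.

**Proposition 2.1.** *As $d\to\infty$ and then $k\to\infty$, one Lloyd's iteration has $\mathbb E\ell/k\to1/e$. NA layers, with or without feedforward, have $\rho\ge1$.*

Both methods waste the roughly $k/e$ spare centers. Labels let a layer put them to use.

**Theorem 2.1.** *Attention-only BN layers with $\gamma=1$ have $\rho\le e^{2-e}<0.488$.*

This is the architecture trained in [2]. In our construction, each covered cluster records the label of its first center. A center that finds its own label there stays, and a center that finds a different label jumps to a random uncovered cluster. The proofs are in Appendices B and C. Binary labels are linear functions of one-hot labels, so every construction for BN also works for OH.

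## 3 Understanding the Best Reweighting Step

In the trained layers inspected by Clarkson et al. [1], the self-attention maps are nearly diagonal and $\mathbf V_3,\mathbf V_4$ resemble those of the Lloyd construction. The cross-attention maps differ from it. This motivates the following classes.

**Definition 3.1 (Local and reweighting layers).** A layer is *local* if its second head returns $\mathbf V_2\bar{\mathbf X}$, as it does when $\mathbf V_2=\mathbf 0$ or when each point attends only to itself. A local layer is *reweighting* if, on every task,
$$\Big\|\mathbf c'_j-\sum_iA_{ij}\mathbf x_i\Big\|\le d^{1/4}\quad\text{for all }j,$$
where $A$ is the attention map of the third head.

The tolerance permits a few scratch coordinates. It is negligible next to the distance between clusters, which is about $\sqrt{d/6}$. Up to this tolerance, a reweighting layer computes
$$\mathbf c_j'=\frac{\sum_i e^{\sigma_j(\mathbf x_i;\mathbf C)}\,\mathbf x_i}{\sum_i e^{\sigma_j(\mathbf x_i;\mathbf C)}}\tag{1}$$
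for some score functions $\sigma_j$. Soft $k$-means has this form, and Lloyd's iteration is a limit of it. The layer in Theorem 2.1 is also reweighting.

The function $\mathrm{Li}_2(x)-\ln x$ decreases from $\infty$ on $(0,1-1/e)$ and then increases to $\pi^2/6$ at $x=1$. Hence there is a unique $q\in(0,1)$ with
$$\mathrm{Li}_2(q)-\ln q=\frac{\pi^2}{6}.\qquad\text{Set}\quad\kappa=-(1-q)\ln(1-q).\tag{2}$$
Numerically, $q\approx0.2532$ and $\kappa\approx0.2180$.

**Theorem 3.1.**

1. *Reweighting layers have $\rho\ge\kappa$, for any labels, embedding size, temperature and feedforward block. The same bound holds for (1) with arbitrary measurable scores.*
2. *Reweighting BN layers with feedforward and $\gamma=1$ have $\rho\le\kappa$.*

The best reweighting step therefore divides Lloyd's loss by $1/\kappa\approx4.59$. *Binary labels attain this optimum, so one-hot labels cannot improve on them.*

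The proof, in Appendix D, has three parts.

- **Soft attention reduces to a matching problem.** The loss is asymptotically at least the expected number of clusters missed when each center samples one cluster from its attention map at twice the inverse temperature.
- **Local scores cannot avoid collisions.** Uncovered clusters bid for centers without seeing their competitors. A bid with $t$ better competitors in expectation loses with probability about $1-e^{-t}$, and these losses are positively correlated in the limit.
- **The best bids solve a packing problem.** A cluster holding a very strong bid should make no other. All remaining bids should be bundled so that every bundle fails with the same probability $q$. Equation (2) says that these bundles exactly use up the remaining clusters.

## 4 Probing Layers Beyond Reweighting

General value matrices allow a layer to extrapolate, or to pass the position of one cluster through the token of another. This freedom cannot remove the loss. Attention between points can.

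**Theorem 4.1.**

1. *Local layers have $\rho\ge e^{-e\pi^2/6}>0.011$, for any labels, weights, temperature and feedforward block.*
2. *BN layers with feedforward, $\gamma=1$ and an unrestricted second head have $\rho=0$.*

The proof is in Appendix E. In the Lloyd construction, the second head only erases old labels. In a layer with feedforward, it decides whether the relative loss can vanish.

## 5 Discussion

For in-context linear regression, the optimal layer of linear attention performs one step of preconditioned gradient descent [3, 4]. Our results show that the analogous statement for clustering fails by a constant factor. Earlier constructions for clustering emulate Lloyd's algorithm or EM [1, 2, 5], and the advantage of trained layers in [1, 2] is empirical. We know of no earlier proof of that advantage, or of a limit on it. Lederman et al. [6] analyze a different high-dimensional failure of Lloyd's algorithm, caused by noise.

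The family (1) is the membership-and-weight framework of Hamerly and Elkan [7], who compare several of its members experimentally. Theorem 3.1 optimizes over the whole family for one step. The matching problem behind it resembles one round of parallel iterative matching [8], where uniformly random choices miss a $1/e$ fraction.

Several ingredients are known. That equivariant layers cannot separate equal tokens is discussed in [9], and our analysis of Lloyd's iteration uses the hubness phenomenon [10]. We also use the Gumbel representation of softmax [11], the Harris–FKG inequality [12], and the perfect packing of decreasing densities [13]. We reprove the last of these in the form we need.

**Conclusion.** On these tasks, labels let duplicate centers act differently, which no unlabeled layer can do. Logarithmically many label coordinates suffice for the best reweighting step. Its remaining loss comes from uncovered clusters competing for the same centers.

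# Appendix

## A Limitations

- The tasks are noiseless, and $d\to\infty$ before $k\to\infty$. The constants are not predictions for the experiments in [2]. Noise also makes duplicate centers distinguishable, so the NA bound does not extend directly to noisy tasks.
- Attaining $\kappa$ uses a feedforward block whose size we do not bound. For attention-only reweighting layers we prove only $\kappa\le\rho\le e^{2-e}$.
- We do not determine the optimum for local layers with general values. For attention-only layers with an unrestricted second head, we do not know whether $\rho>0$.
- The results concern the best weights, and do not show that training finds them.

## B Preliminaries and the Lloyd Baseline

Let $\mathbf e_a=\sqrt{12/d}\,(\boldsymbol\mu_a-\frac12\mathbf 1)$ and $\mathbf o_j=\sqrt{12/d}\,(\mathbf c'_j-\frac12\mathbf 1)$. Then
$$\ell=\sum_a\min_j\|\mathbf e_a-\mathbf o_j\|^2 .$$
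The $\mathbf e_a$ are independent, with mean zero, covariance $\mathbf I/d$ and squared norm at most $3$. For fixed $k$, their Gram matrix tends to $\mathbf I_k$ in probability. For any vector $\mathbf o$, write $\hat{\mathbf o}=\mathbf o/\|\mathbf o\|$, with $\hat{\mathbf 0}=\mathbf 0$. Uniformly in $\mathbf o$,
$$\|\mathbf e_a-\mathbf o\|^2\ge1-\langle\mathbf e_a,\hat{\mathbf o}\rangle^2-o(1),\qquad\sum_a\langle\mathbf e_a,\hat{\mathbf o}\rangle^2\le1+o(1).\tag{3}$$

For a reweighting layer, let $p_{ja}$ be the total attention that center $j$ pays to cluster $a$. Let $\mathbf i_a$ be the standard basis of $\mathbb R^k$. As $d\to\infty$, uniformly over such layers,
$$\mathbb E\ell=\mathbb E\sum_a\min_j\|\mathbf i_a-\mathbf p_j\|^2+o(1).\tag{4}$$

Given the initial centers and their groups, the uncovered means are independent and uniform. By the usual occupancy limits, $u/k\to1/e$ in probability, and the number of groups of size at least two is $(1-2/e+o(1))k$.

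**Proof of Proposition 2.1.** A partition of $k$ orthonormal vectors into $r$ nonempty parts has $k$-means cost $k-r$. An NA layer treats equal centers equally, so it outputs at most $r$ distinct centers. It therefore has $\ell\ge u-o(1)$.

Lloyd's partition refines the partition by nearest covered mean, which has $r$ parts. So Lloyd's iteration has $\ell\le u+o(1)$.

For the reverse bound, suppose $N$ centers receive a point from an uncovered cluster. All other centers end on covered means, so (3) gives $\ell\ge u-N-o(1)$. It remains to show that $\mathbb EN=o(k)$.

An uncovered cluster $a$ chooses the covered cluster $g$ that maximizes
$$\sqrt d\,\big(2\langle\mathbf e_a,\mathbf e_g\rangle+1-\|\mathbf e_g\|^2\big).$$
By the central limit theorem, these quantities converge jointly to $2Y_{ag}+\sqrt{4/5}\,Z_g$, where all $Y_{ag},Z_g$ are independent standard normals. Their maximum over $g$ is $(\sqrt{24/5}+o(1))\sqrt{2\ln r}$ in probability. For fixed $B$, their maximum over those $g$ with $Z_g\le B$ is at most $(2+o(1))\sqrt{2\ln r}$.

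Thus, in expectation, only $o(k)$ groups with $Z_g\le B$ are chosen. The squared group sizes have expected sum at most $2k$, so by Cauchy–Schwarz these groups hold $o(k)$ centers. The groups with $Z_g>B$ hold $k\Pr(Z>B)$ centers in expectation. Letting $B\to\infty$ finishes the proof. ∎

**Conventions for the constructions.** The scores of a head can be multiplied by any positive number by scaling $\mathbf Q_h$ and $\mathbf K_h$, so we omit the factor $\gamma/\sqrt{d_{\rm emb}}$. We always take $\mathbf V_3=-\mathbf V_4$ to be the identity on the data coordinates. The fourth head compares labels sharply enough to cancel $\mathbf c_j$ up to an error of norm at most $1$. We use two disjoint blocks $I,I'$ of $D$ data coordinates each, where $D$ does not depend on $d$.

## C An Attention-Only Layer Can Halve Lloyd's Loss

**Proof of Theorem 2.1.** Fix a large integer $s$, and let $k\gg2^s$.

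*Point update.* Set $\mathbf V_2=\mathbf 0$. In the first head, give center $l$ the score
$$-d\Big(\frac6d\|\mathbf x-\mathbf c_l\|^2+\frac{(l-1)^2}{2k^2}\Big).$$
This is a valid distance score because $l-1$ is linear in $\mathbf b_l$. The first term in parentheses is $0$ if $\mathbf x=\mathbf c_l$, and otherwise tends to $1$. So as $d\to\infty$, cluster $a$ attends to a single center $l(a)$. This is its first center if $a$ is covered, and center $1$ otherwise.

Let $\mathbf V_1$ write $\mathbf y_a=\mathbf b_{l(a)}$ into the label block and subtract $\mathbf c_{l(a)}[I]$ from block $I$. Uncovered clusters now have label $\mathbf 0$, and covered clusters have zero in block $I$.

*Center update.* For the rest of this proof, labels are restricted to their $s$ lowest bits. For $\mathbf v\in\mathbb R^D$, let $T\mathbf v=\sqrt{12/D}\,(\mathbf v-\operatorname{mean}(\mathbf v)\mathbf 1)$. The third head uses the scores $\Lambda S_j(a)$, where
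$$\begin{aligned}S_j(a)={}&\tfrac{5s}{8}\big\langle T\mathbf c_j[I'],T\boldsymbol\mu_a[I']\big\rangle+\langle\mathbf b_j,\mathbf y_a\rangle+\Big(\tfrac{20|\mathbf b_j|}{s}-12\Big)|\mathbf y_a|\\&+\delta\sqrt D\,\big\langle T\mathbf c_j[I'],T(\boldsymbol\mu_a-\mathbf c_{l(a)})[I]\big\rangle .\end{aligned}$$
The term $-12|\mathbf y_a|=-12\|\mathbf y_a\|^2$ is a distance score with query zero. The remaining terms form a bilinear function of the two tokens, with rank bounded independently of $d$. Distance attention realizes it to any accuracy, because
$$-\|\mathbf v/\varepsilon-\varepsilon\mathbf v'/2\|^2=\langle\mathbf v,\mathbf v'\rangle-\|\mathbf v\|^2/\varepsilon^2-\varepsilon^2\|\mathbf v'\|^2/4$$
and the query-only term cancels in the softmax.

Let $g(j)$ be the cluster of center $j$, and let $D\to\infty$. The first inner product tends to $\mathbb 1[a=g(j)]$. The last term is zero for covered $a$. For uncovered $a$, it converges jointly in law to $\delta(G_{g(j),a}-G_{g(j),g(1)})$, where $G$ is a matrix of independent standard normals.

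The sum in (4) is a bounded continuous function of the scores. We may therefore use these limiting scores, and let $\delta\to0$ with $\Lambda\delta\to\infty$.

*Typical centers.* Call $j$ typical if $|\mathbf b_j|$ is within $s/1000$ of $s/2$. If $j$ is spare, we also require $|\mathbf y_{g(j)}|$ and $\langle\mathbf b_j,\mathbf y_{g(j)}\rangle$ to be within $s/1000$ of $s/2$ and $s/4$, respectively. Two given centers share a group with probability $1/k$. By the law of large numbers for bits, the expected number of atypical centers is thus at most $\epsilon_sk$, where $\epsilon_s\to0$ as $s\to\infty$.

For typical $j$, the coefficient of $|\mathbf y_a|$ lies in $[-2.02,-1.98]$. This gives the following scores.

- Its own cluster scores above $s/10$ if $j$ is first, and below $-s/10$ if $j$ is spare.
- Any other cluster with $\mathbf y_a\ne\mathbf 0$ scores at most $-0.98$.
- A cluster with $\mathbf y_a=\mathbf 0$ receives only the $\delta$ term.

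So a typical first center stays. A typical spare center moves to each uncovered cluster with probability $1/(u+1)$, and these moves are independent across groups.

*A center in the middle.* With probability tending to one as $k\to\infty$, the first $k/2$ centers give $\Omega_s(k)$ clusters the all-zero label and $\Omega_s(k)$ clusters the all-one label. Each later center then lands on a cluster of the first kind with constant probability. So with probability tending to one, some center with the all-one label does so.

That center scores its own cluster $5s/8$, every other covered cluster $9|\mathbf y_a|$, and uncovered clusters nearly zero. It therefore averages all the all-one clusters. Its $\|\mathbf p_j\|^2$ is $o(1)$, so every term of (4) is at most $1+o(1)$.

*Total loss.* Covered clusters contribute at most $(\epsilon_s+o(1))k$ in expectation. All but an expected $\epsilon_sk$ of the $(1-2/e+o(1))k$ groups of size at least two contain a typical spare center. Hence the uncovered clusters contribute at most
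$$\frac ke\exp\Big(-\frac{1-2/e}{1/e}\Big)+O(\epsilon_sk)+o(k).$$
Divide by $k/e$ and let $s\to\infty$. ∎

## D The Optimal Reweighting Step

Put $w(t)=-\ln(1-e^{-t})$. This is a decreasing involution of $(0,\infty)$, with $|w'(h)|=1/(e^h-1)$ and $\int_0^\infty w=\pi^2/6$. Let $\lambda=-\ln q>1$ and $t_*=w(\lambda)=-\ln(1-q)$, so that $\kappa=(1-q)t_*$.

Integration by parts gives $\int_\lambda^\infty h\,dh/(e^h-1)=\lambda t_*+\mathrm{Li}_2(q)$. The same integral from $0$ equals $\pi^2/6$. By (2),
$$\int_0^\lambda\frac{h\,dh}{e^h-1}=\lambda(1-t_*).\tag{5}$$

### D.1 The lower bound

**Lemma D.1 (Matching).** *Consider $k$ slots, $r\ge1$ known items, and $u=k-r$ candidates with i.i.d. types. Slot $j$ has a fixed threshold, a fixed fallback among the known items, and a score function whose value on a random type has no atoms. It chooses its highest-scoring candidate if that score exceeds the threshold, and its fallback otherwise. Then the expected number of items and candidates chosen by no slot is at least $\kappa u-O(k^{3/4})$.*

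We use the Harris–FKG inequality [12, Theorem 20.4]. If finitely many events of a Poisson process are each preserved by adding points, then the probability of their intersection is at least the product of their probabilities.

*Proof.* We may assume $u\ge k^{3/4}$. Let $\Pi$ be a Poisson sample of types with mean size $\nu=u-u^{2/3}$. By Chebyshev's inequality, it has at most $u-1$ points except with probability $u^{-1/3}$. An unchosen item or candidate stays unchosen when competitors are added. So its probability of being unchosen is at least the corresponding probability against $\Pi$, minus $u^{-1/3}$. These errors sum to $O(k^{3/4})$.

Let $t_j(\theta)$ be the expected number of points of $\Pi$ that slot $j$ scores above type $\theta$. Let $\tau_j$ be the expected number above its threshold. For a random type, $t_j(\theta)$ is uniform on $[0,\nu]$. Almost surely, $\theta$ passes the threshold exactly when $t_j(\theta)<\tau_j$. Let $J_g$ be the set of slots with fallback $g$. Harris–FKG gives
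$$\Pr(\theta\text{ unchosen})\ge\exp\Big(-\!\!\sum_{j:\,t_j(\theta)<\tau_j}\!\!w(t_j(\theta))\Big),\qquad
\Pr(g\text{ unchosen})\ge\exp\Big(-\sum_{j\in J_g}w(\tau_j)\Big).\tag{6}$$

Define
$$\psi(h)=\int_0^h\min(q,e^{-x})\,dx,\qquad A=\psi(\infty)=(1+\lambda)q,\qquad R(h)=\int_0^h\frac{\psi(x)\,dx}{e^x-1}.$$
We need two properties of these functions.

*(a) $\psi$ is subadditive, and $e^{-h}\ge A-\psi(h)$.* Subadditivity holds because $\psi$ is concave with $\psi(0)=0$. The inequality is an equality for $h\ge\lambda$. For $h\le\lambda$ it is the tangent bound for $e^{-h}$ at $\lambda$.

*(b) $R$ is subadditive, and $e^{-h}\ge R(\infty)-R(h)$.* On $(0,\lambda)$, the derivative $R'(h)=qh/(e^h-1)$ decreases. For $h\ge\lambda$, put $x=e^{-h}\le q$, so that $R'=x(A-x)/(1-x)$. This increases in $x$, since $A-2x+x^2>0$. Hence $R$ is concave, with $R(0)=0$. Also $\psi(h)\le1-e^{-h}$ gives $R'(h)\le e^{-h}$, and integrating proves the inequality.

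Apply (a) to the first bound in (6), and use $u\ge\nu$. The expected number of unchosen candidates is at least
$$\nu A-\sum_j\int_0^{\tau_j}\psi(w(t))\,dt=\nu A-kR(\infty)+\sum_jR(w(\tau_j)).$$
Apply (b) to the second bound. The expected number of unchosen known items is at least
$$rR(\infty)-\sum_jR(w(\tau_j)).$$
The thresholds cancel in the sum, which equals $\nu A-uR(\infty)$.

Finally, split the integral defining $R(\infty)$ at $\lambda$ and use (5):
$$R(\infty)=q\lambda(1-t_*)+\int_0^{t_*}(A-1+e^{-t})\,dt=A-(1-q)t_*=A-\kappa .$$
The sum is therefore $\kappa u-Au^{2/3}$. ∎

**Proof of Theorem 3.1(1).** Condition on the initial centers and their groups. In a local layer, the updated token of a point depends only on that point and on $\mathbf C$. Hence $p_{ja}\propto e^{\sigma_j(\boldsymbol\mu_a)}$ for fixed functions $\sigma_j$.

Put $\pi_{ja}=p_{ja}^2/\|\mathbf p_j\|^2$, which is the softmax of $2\sigma_j$. Then
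$$\|\mathbf i_a-\mathbf p_j\|^2-(1-\pi_{ja})=\big(\|\mathbf p_j\|-p_{ja}/\|\mathbf p_j\|\big)^2\ge0 ,$$
and so
$$\min_j\|\mathbf i_a-\mathbf p_j\|^2\ge\prod_j(1-\pi_{ja}).\tag{7}$$

Let $\xi_{ja}$ be independent standard Gumbel variables, and let center $j$ choose the cluster that maximizes $2\sigma_j(\boldsymbol\mu_a)+\xi_{ja}$. Given the means, these choices are independent and have laws $\pi_{j\cdot}$. The right side of (7) is thus the probability that $a$ is unchosen.

Now condition on the Gumbel variables of the covered clusters. The best covered cluster for center $j$ becomes its fallback, and that cluster's perturbed score becomes its threshold. The uncovered clusters have i.i.d. types $(\boldsymbol\mu_a,\xi_{1a},\dots,\xi_{ka})$, and their scores have no atoms. Lemma D.1 and (4) give
$$\mathbb E\ell\ge\kappa\,\mathbb Eu-O(k^{3/4})-o(1).$$
Proposition 2.1 completes the proof. ∎

### D.2 The optimal bids

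**Lemma D.2 (Packing).** *There is a random finite list $(t_1,\dots,t_N)$ of positive numbers such that the expected number of entries below $t$ is $t$ for all $t>0$, and $\mathbb E\prod_i(1-e^{-t_i})=\kappa$.*

*Proof.* Call a measure on $(0,\lambda)$ *packable* if it is the intensity of the entries under some measure on finite lists with sum $\lambda$.

We first show that Lebesgue measure on $(0,a)$ is packable for every $a\le\lambda$. Put $M=\lfloor\lambda/a\rfloor$ and $a'=\lambda/M-a$, so that $0\le a'<a/M$. Take the lists consisting of $M$ copies of the pair $(h,\,a+a'-h)$, with measure $dh/(2M)$ on $(a',a)$. They have sum $\lambda$, and their intensity is Lebesgue measure on $(a',a)$. If $a'>0$, repeat on $(0,a')$. From the second step on we have $M\ge2$, so the endpoints tend to zero.

The decreasing density $1/(e^h-1)$ on $(0,\lambda)$ is a nonnegative mixture of indicators of intervals $(0,a)$. It is therefore packable. Every list sums to $\lambda$, so (5) shows that the resulting measure on lists has total mass $1-t_*$.

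Apply $w$ to each entry. The intensity becomes Lebesgue measure on $(t_*,\infty)$, and every list has $\prod_i(1-e^{-t_i})=e^{-\lambda}=q$. Give the remaining mass $t_*$ to one-entry lists distributed uniformly on $(0,t_*)$. The expected product is then
$$(1-t_*)q+\int_0^{t_*}(1-e^{-t})\,dt=(1-q)t_*=\kappa.\qquad∎$$

The next lemma lets a point read the group structure from a single attention output.

**Lemma D.3 (Decoding).** *Let $\boldsymbol\omega$ be a probability vector on the clusters, independent of the coordinates in $I\cup I'$. From*
$$\boldsymbol\mu_a[I']\qquad\text{and}\qquad\boldsymbol\mu_a[I]+\sum_b\omega_b\boldsymbol\mu_b[I'],$$
*one can consistently estimate $\omega_a$ and the multiset $\{\omega_1,\dots,\omega_k\}$ as $D\to\infty$.*

*Proof.* Given $\boldsymbol\omega$, the two vectors form $D$ i.i.d. bounded pairs with covariance $\omega_a/12$. The second member of a pair has $2i$-th cumulant
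$$\frac{B_{2i}}{2i}\Big(1+\sum_b\omega_b^{2i}\Big),$$
where the Bernoulli number $B_{2i}$ is nonzero. Sample moments therefore estimate the first $k$ power sums of the $\omega_b^2$. These determine the multiset continuously, by Newton's identities and continuity of polynomial roots. ∎

We will also use the following fact. Every bounded measurable function of a bounded random vector can be approximated in probability by a ReLU network with one hidden layer. This follows from Lusin's theorem and the uniform approximation of continuous functions on compact sets [14].

### D.3 Placing the bids with binary labels

**Proof of Theorem 3.1(2).**

*What a point knows.* Set $\mathbf V_2=\mathbf Q_1=\mathbf 0$. Choose $\mathbf K_1$ so that center $l$ has attention weight proportional to $3^{-(l-1)^2}$. These weights have distinct subset sums. Let $\mathbf V_1$ add block $I'$ of the attended average to block $I$.

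In Lemma D.3, $\omega_b$ is now the total weight of the group of $b$. There are finitely many possible group structures. So with probability tending to one as $D\to\infty$, every point can recover the whole partition of $[k]$ into groups, together with its own group if it has one. One further data coordinate gives each cluster an independent uniform random number.

*Which scores are available.* Use the query $(\mathbf b_j,0)$ and a key $(\mathbf y,z)$, which the feedforward block writes into the label block and one data coordinate. For binary $\mathbf b_j$, the score is
$$\langle\mathbf b_j,2\mathbf y-\mathbf 1\rangle-\|\mathbf y\|^2-z^2 .$$
Thus a point can present any member of a bounded family of affine functions of $\mathbf b_j$, up to a common constant that cancels in the softmax.

Let $s$ be the largest integer of the form $2^i-1$ with $s\le m$. The Hamming code on the first $s$ bits partitions $\{0,1\}^m$ into at most $2k/(s+1)$ *stars*. Each star consists of a hub and its $s$ neighbors in those bits, which we call leaves. We make no use of centers whose labels are hubs.

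Fix an integer $L$. A cluster may choose a star with hub $\mathbf h$ and bid *ranks* in $[0,L]$ for some of its leaves. For each bit $i\in[m]$, let $t_i$ be the rank bid in direction $i$, or $L+1$ if there is no such bid. The cluster presents the affine function
$$\mathbf b\mapsto (L+1)-\sum_{i=1}^m(L+1+t_i)\,\mathbb 1[b_i\ne h_i].$$
This equals $-t_i$ at each leaf it bids for, and is at most $-(L+1)$ at every other non-hub label. Multiply these functions by a large constant. In the limit, each leaf that receives a bid averages the clusters that bid the lowest rank.

*Who bids where.* Each covered cluster bids rank $0$ for its first center, unless that center is a hub. We redirect $\lfloor\sqrt k\rfloor$ of these bids to a single one of their centers. That center has $\|\mathbf p_j\|^2=o(1)$, so every term of (4) is at most $1+o(1)$. With probability tending to one, only $o(k)$ covered clusters are left without a center of their own.

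Call a spare center *usable* if it is a leaf of a star with at least $\sqrt s$ spare leaves. The number of usable centers is $u'\ge u-O(k/\sqrt s)$, so $u'/u\to1$ in probability. Each uncovered cluster independently does the following.

1. It draws a list from Lemma D.2, and discards it if its length or any entry exceeds $L$.
2. It picks a star with probability proportional to the number of usable centers in it.
3. It bids the entries of its list for distinct, uniformly random usable centers of that star.

*The probability of losing every bid.* Fix an uncovered cluster with bids $t_1,\dots,t_N$. Let $t_i'\le t_i$ be the expected number of entries below $t_i$ after discarding. Another uncovered cluster underbids the $i$-th bid with probability $t_i'/u'$. It underbids two specified bids with probability at most $L^2/(u'(\sqrt s-1))$. Ties have probability zero.

There are $u-1$ independent competitors. So for each subset $S$ of the bids, the probability of winning all of $S$ is $\exp(-\sum_{i\in S}t_i')+o(1)$, uniformly in the bids. By inclusion–exclusion, the probability of losing every bid is
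$$\prod_i(1-e^{-t_i'})+o(1)\le\prod_i(1-e^{-t_i})+o(1).$$
Averaging over the list, an uncovered cluster is missed with probability at most $\kappa+\Pr(\text{discard})+o(1)$.

For fixed $k$, $L$ and $D$, the desired key is a bounded measurable function of finitely many token coordinates. Their law does not depend on $d$. One ReLU network therefore approximates the key for all $d$, and the layer is reweighting once $d$ is large. By (4) and Proposition 2.1, $\rho\le\kappa+\Pr(\text{discard})$. Let $L\to\infty$. ∎

## E General Values and Attention Between Points

**Proof of Theorem 4.1(1).** Condition on the initial centers and their groups, and fix $j$. The residual and the fourth head are now constants, which can be absorbed into the values of the third head. By locality, $\mathbf o_j$ is a positive multiple of
$$\mathbf S=\mathbf W_0+\sum_{b\text{ uncovered}}\mathbf W_b ,$$
where $\mathbf W_0$ is constant and $\mathbf W_b$ is one fixed function of $\boldsymbol\mu_b$. These vectors may be large and may cancel. We first remove a subspace that accounts for the cancellation.

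Let $N=\lfloor\sqrt d\rfloor$. Draw $N$ fresh independent copies $\mathbf Z_1,\dots,\mathbf Z_N$ of $\mathbf S-\mathbf W_b$, whose law does not depend on $b$. Let $\mathbf P$ project onto the orthogonal complement of $\mathbf W_0,\mathbf Z_1,\dots,\mathbf Z_N$. By exchangeability, with probability at least $1-k/(N+1)$,
$$\|\mathbf P\mathbf W_b\|\le\min_i\|\mathbf W_b+\mathbf Z_i\|\le\|\mathbf S\|\quad\text{for all uncovered }b.\tag{8}$$

For uncovered $a$, put $\alpha_{ja}=\langle\mathbf e_a,\mathbf P\mathbf W_a\rangle$. Then
$$\langle\mathbf e_a,\mathbf S\rangle=\alpha_{ja}+\langle(\mathbf I-\mathbf P)\mathbf e_a,\mathbf S\rangle+\sum_{b\ne a}\langle\mathbf e_a,\mathbf P\mathbf W_b\rangle .$$
By independence, $\mathbb E\|(\mathbf I-\mathbf P)\mathbf e_a\|^2\le(N+1)/d$. For $b\ne a$, the component of $\mathbf e_a$ along $\mathbf P\mathbf W_b$ has second moment at most $1/d$. Together with (8), this gives
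$$\langle\mathbf e_a,\hat{\mathbf S}\rangle=\alpha_{ja}/\|\mathbf S\|+o(1)$$
in probability on the event $\mathbf S\ne\mathbf 0$, uniformly over layers.

The second bound in (3) now yields $\sum_b\alpha_{jb}^2\le(1+o(1))\|\mathbf S\|^2$. The first bound in (3) then yields
$$\|\mathbf e_a-\mathbf o_j\|^2\ge1-\frac{\alpha_{ja}^2}{\sum_b\alpha_{jb}^2}-o(1),$$
with $0/0=0$. This also holds when $\mathbf S=\mathbf 0$.

Carry this out for every $j$, and condition on the projections. Each $\alpha_{ja}$ is then a fixed function of $\boldsymbol\mu_a$. Apply the Gumbel argument following (7) to the weights $\alpha_{ja}^2+\varepsilon$, and let $\varepsilon\to0$. It bounds the expected loss below, up to $o(1)$, by the expected number of unchosen candidates with $k$ slots and no thresholds.

By the first bound in (6) and Jensen's inequality, each candidate is unchosen with probability at least
$$\exp\Big(-\frac k\nu\int_0^\infty w(t)\,dt\Big)-u^{-1/3}.$$
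Since $k/\nu\to e$, this tends to $e^{-e\pi^2/6}$. Multiply by $u$ and apply Proposition 2.1. ∎

**Proof of Theorem 4.1(2).** Set $\mathbf V_1=\mathbf Q_2=\mathbf 0$. Let $\mathbf K_2$ read one data coordinate $i_0\notin I\cup I'$. Every point then gives cluster $b$ the attention weight $\omega_b\propto\exp(-\mu_{b,i_0}^2)$. These weights are almost surely distinct. Let $\mathbf V_2$ add block $I'$ of the attended average to block $I$.

By Lemma D.3, with probability tending to one as $D\to\infty$, each cluster $a$ can determine the rank $j$ of $\omega_a$ among the $k$ weights. The feedforward block writes $\mathbf b_j$ into its label block, to any desired accuracy in probability. The third head matches labels sharply.

The ranks form a permutation of $[k]$, so every cluster receives its own center. The loss is bounded, and only $D$ data coordinates were altered. Hence, for each fixed $k$, $\limsup_d\mathbb E\ell$ can be made arbitrarily small. ∎
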